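# Resource Placement with an Optimal Number of Marginal-Cost Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A service operating in $k$ areas must decide how many resources of each of $m$ types to place in each area, under stochastic demand and total storage $s$. Rochman, Levy and Brosh showed that if the cost is a semi-separable sum of convex functions, an optimal placement can be found from marginal costs in $O(smk)$ time.

We determine how many marginal-cost evaluations this problem requires: $\Theta(mk\log(2+s/(mk)))$, for all $m$, $k$ and $s\ge k$. The upper bound is attained by a deterministic polynomial-time algorithm that is exact for arbitrary real costs. The lower bound holds even for zero-error randomized algorithms.

The upper bound follows from a general theorem. A separable convex integer program with $n$ variables and a totally unimodular matrix can be solved with $O(n\log(2+r/n))$ evaluations, starting from a feasible point at $\ell_1$-distance $r$ from an optimum. We also give a second deterministic placement algorithm, which uses more evaluations but runs in total time $O(mk^3\log(k+1+s/m))$ when $k\le m$.

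## I. Introduction

Geographically distributed services choose their servers before demand is known. An additional server is worth placing only if it is likely enough to be used. A placement algorithm must therefore repeatedly consult the demand distributions, which may be held in an external database or computed by a forecasting model.

Rochman, Levy and Brosh [1] formulated this problem for arbitrary distributions and reduced it to a min-cost flow. Their algorithm adds one resource per iteration. Its running time, $O(smk)$, and the number of marginal costs it evaluates both grow linearly with $s$.

Scaling methods make the dependence on $s$ logarithmic. However, the bounds known to us either lose a factor of $\min(m,k)$ or more in the number of evaluations, or depend on the numerical precision of the costs. We show that neither loss is necessary. Up to a constant factor, the coupled problem needs no more evaluations than $mk$ separate binary searches, each over a range of size $2+s/(mk)$.

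### A. Contributions and Structure of the Paper

Our algorithms start from any feasible placement $L^0$. Let $\rho$ be the $\ell_1$-distance from $L^0$ to a nearest optimal placement. The algorithms are not given $\rho$.

**Theorem 1.1.** Consider the convex placement problem of Section III, with unit-cost evaluations and real arithmetic.

1. A deterministic algorithm finds an optimal placement using
$$O\!\left(mk\log\left(2+\frac{\rho}{mk}\right)\right)$$
evaluations, in time polynomial in $m$, $k$ and $\log(2+\rho)$.
2. For all $m$, $k$ and $s\ge k$, every zero-error randomized algorithm that starts from the empty placement needs $\Omega(mk\log(2+s/(mk)))$ expected evaluations on some instance of total storage $s$.
3. If $k\le m$, another deterministic algorithm finds an optimal placement in $O(mk^3\log(k+1+\rho/m))$ time. If $m<k$, the same holds with $m$ and $k$ interchanged.

The parameter $\rho$ covers the three settings of [1]:

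- **Bounded placement.** Take $L^0=0$, so $\rho\le s$. Parts 1 and 2 then match.
- **Capacity planning.** Storage is unbounded, and $L^0=0$ gives $\rho\le |L_{opt}|$, the number of resources in an optimal placement.
- **Changing demand.** Take the previous placement as $L^0$. Then $\rho$ is the least repositioning cost that restores optimality.

Part 1 is the main result. Its algorithm solves a coarse model of the costs and uses the dual prices to decide where to refine it. A single orthogonality identity shows that refinements far from the unknown optimum are paid for by refinements at the optimum. We do not claim that this algorithm has optimal running time.

Sections III and IV give the model and its flow formulation. Sections V, VI and VII prove the three parts of Theorem 1.1. Some proofs are deferred to the appendix.

## II. Related Work

With a single area, placement is essentially selection from sorted lists. Frederickson and Johnson [2] obtained the optimal bound $\Theta(m\log(2+s/m))$, and Kaplan et al. [3] gave simpler and output-sensitive algorithms. Hochbaum [4] proved lower bounds for such allocation problems. Our evaluation bound extends that of [2] to every network. Our lower bound is a standard counting argument.

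For convex-cost flows, the classical method is capacity scaling [5], [6, Ch. 14]. On the placement network it makes $O(mk\log s)$ shortest-path computations. Each augmentation can expose $\Theta(\min(m,k))$ new marginal costs, which gives $O(mk\min(m,k)\log s)$ evaluations. For totally unimodular programs, Hochbaum and Shanthikumar [7] use $O(n^2)$ evaluations per scale.

The closest result on evaluations is due to Dong et al. [8]. They minimize decomposable convex functions with a nearly linear number of subgradient calls, with a logarithmic dependence on the required accuracy in the objective. To obtain an exact solution this way, the accuracy must be finer than a gap determined by the costs, and that gap can be arbitrarily small. Our bound depends on no such quantity and has no extra $\log n$ term. To our knowledge, it is the first tight bound for general convex-cost flows.

Regarding time, min-cost flow has almost-linear [9] and near-linear [10] algorithms for integer data of bounded size. We do not claim to beat their running times in general. Part 3 concerns arbitrary real convex costs. Placement is also an $n$-fold integer program, so the algorithm of Hunkenschröder et al. [11] solves it in $k^{O(k^2)}m\log m\log s$ time. Part 3 makes the dependence on $k$ polynomial and removes the factor $\log m$. Unbalanced transportation with linear costs was studied in [12].

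Several ingredients have precedents. Adaptive piecewise-linear approximation is classical; see [13]. Our credit counters resemble the primal-dual charging of [14]. Raising prices on a set separated by a gap in surplus is used for market equilibria by Duan and Mehlhorn [15].

## III. The Model and the Problem

A **placement** $L$ puts $L_i^j\in\mathbb Z_{\ge0}$ resources of type $i$ in area $j$. Write $L_i=\sum_jL_i^j$, $L^j=\sum_iL_i^j$ and $|L|=\sum_iL_i$. The placement is **feasible** if $L^j\le s^j$ for all $j$. We allow $s^j=\infty$ and put $s=\sum_js^j$.

Let $D_i^j$ be the random demand for type $i$ in area $j$, and let $D_i=\sum_jD_i^j$. By [1, Section IV], minimizing the expected cost is equivalent to minimizing the **loss**
$$\sum_{i,j}\gamma_i^j(L_i^j)+\sum_i\gamma_i(L_i)+\sum_j\gamma^j(L^j),$$
where
$$\gamma_i^j(t)=\zeta_i^j(t)-R_i^{loc}\,\mathbb E\min(B_it,D_i^j),\qquad \gamma_i(t)=\zeta_i(t)-R_i^{glo}\,\mathbb E\min(B_it,D_i),\qquad \gamma^j=\zeta^j .$$
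Here the $\zeta$'s are resource costs, $B_i$ is the number of requests a resource can serve, and $R_i^{loc},R_i^{glo}\ge0$ are revenue constants.

As in the flow reduction of [1, Remark 5.2], each function $\gamma$ is assumed convex. We also assume that an optimal placement exists, which is automatic when $s$ is finite.

An **evaluation** returns $\gamma(t)-\gamma(t-1)$ for one of these functions and one integer $t$. When $B_i=1$, it requires at most one tail probability of the demand. Evaluations and arithmetic operations take unit time.

## IV. Reduction to a Convex-Cost Flow Problem

We consider programs of the form
$$\min\Big\{\sum_{e=1}^nf_e(x_e):\ Ax=0,\ x\in\mathbb Z^n\Big\}.\tag{P}$$
Here $A$ is totally unimodular, and each $f_e:\mathbb Z\to\mathbb R\cup\{+\infty\}$ is convex with $f_e(0)$ finite. Any program with a known feasible point takes this form after a translation.

Let $c_e(t)=f_e(t)-f_e(t-1)$. We read this as $+\infty$ if $t$ is above the domain of $f_e$, and as $-\infty$ if $t-1$ is below it. Then $c_e$ is nondecreasing. An evaluation returns one value $c_e(t)$.

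To put placement in this form, associate with $L$ the $(m+1)\times(k+1)$ matrix $X(L)$ with entries
$$X_{ij}=L_i^j,\qquad X_{i0}=-L_i,\qquad X_{0j}=-L^j,\qquad X_{00}=|L|\qquad(i,j\ge1).$$
Take $x=X(L)-X(L^0)$. The constraints say that every row and column of $x$ sums to zero. These are the flow conservation constraints of a complete bipartite graph.

Each entry carries its term of the loss, and $x_{00}$ has cost zero. Nonnegativity and storage bounds are expressed by infinite costs. Thus $n=(m+1)(k+1)$, and some optimum satisfies
$$\|x^*\|_1\le4\rho.\tag{1}$$

We use the following standard optimality condition, proved in the appendix.

**Lemma 4.1.** A feasible point $x$ of finite cost is optimal for (P) if and only if some $y$ in the row space of $A$ satisfies
$$c_e(x_e)\le y_e\le c_e(x_e+1)\quad\text{for all }e.\tag{2}$$

We call such a $y$ a **certificate** for $x$.

## V. The Lazy Refinement Algorithm (LRA)

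LRA takes a power of two $Z_e\ge1$ as a parameter for each variable.

**Theorem 5.1.** Let $x^*$ be any optimum of (P). LRA returns an optimum after at most
$$\sum_{e=1}^n\Big(4+6\log_2Z_e+16\,\frac{|x_e^*|}{Z_e}\Big)$$
evaluations.

### A. Cells and the model

LRA first evaluates each $c_e$ at $-Z_e$, $0$, $1$ and $Z_e+1$.

At any time, the evaluated points of $e$ partition $\mathbb Z$ into **cells**. Consecutive evaluated points $a<b$ give the bounded cell $[a,b)=\{a,\dots,b-1\}$. There are also two **tails**, for which we put $a=-\infty$ or $b=+\infty$, with $c_e(\pm\infty)=\pm\infty$.

Each cell $I$ has a weight $\omega(I)$. Every cell other than a singleton can be **split** with one evaluation:

- A bounded cell has weight $b-a$. It is split into two equal halves.
- The tail $\{t>K\}$ has weight $K$. It is split into $\{K+1,\dots,2K\}$ and $\{t>2K\}$.
- The tail $\{t<-K\}$ has weight $K$ and is split symmetrically.

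All weights are powers of two.

The **model** replaces $c_e$ by a function $\hat c_e$. It agrees with $c_e$ at the evaluated points, and for each cell $[a,b)$ it is given by
$$\hat c_e(t)=\tfrac12\big(c_e(a)+c_e(b)\big)\qquad(a<t<b).$$
Since $0$ and $1$ are evaluated, opposite infinities are never added.

The function $\hat c_e$ is nondecreasing, so the model is again a program of the form (P). Its costs are piecewise linear, with a constant number of pieces per evaluated point. Its domain is bounded and contains $0$. An integral optimum and a certificate can therefore be found by linear programming, without further evaluations.

### B. The algorithm

Each cell has a **credit**, which is zero when the cell is created. A round consists of four steps.

1. Compute an optimum $x$ of the model and a certificate $y$ for it in the model.
2. For each $e$, let $I_e=[a,b)$ be the cell containing $x_e$. Set $v_e=0$ if $I_e$ is a singleton. Otherwise set
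$$v_e=\min\{y_e-c_e(a),\ c_e(b)-y_e\}.$$
Let $g_e=\omega(I_e)\,v_e$ and $g=\max_eg_e$.
3. If $g=0$, return $x$.
4. Add $g_e/g$ to the credit of each $I_e$. Split every cell whose credit is now at least $1$.

Condition (2) for the model gives
$$c_e(a)\le\hat c_e(x_e)\le y_e\le\hat c_e(x_e+1)\le c_e(b).\tag{3}$$
Hence $v_e\ge0$. It is also finite, because $c_e(a)$ is finite if $x_e>0$, and $c_e(b)$ is finite if $x_e<0$.

Every round except the last splits at least one cell. All credits remain below $2$.

### C. Analysis

**Claim 5.2.** If $g=0$, then $x$ is optimal for (P).

*Proof.* We check (2) for each $e$. If $I_e$ is a singleton or $c_e(a)=c_e(b)$, the model is exact from $a$ to $b$, so (2) follows from (3).

Otherwise, $v_e=0$ means that $y_e$ equals $c_e(a)$ or $c_e(b)$. If $y_e=c_e(a)$, then $\hat c_e(t)>y_e$ for all $t>a$. So $x_e=a$ by (3), and $c_e(a)=y_e\le c_e(a+1)$. If $y_e=c_e(b)$, then symmetrically $x_e=b-1$ and $c_e(b-1)\le y_e=c_e(b)$. ∎

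The next lemma is the key to the bound.

**Lemma 5.3.** In every round,
$$\sum_{e:\ x_e^*\notin I_e}\operatorname{dist}(x_e^*,I_e)\,v_e\ \le\ \sum_{e:\ x_e^*\in I_e}|x_e-x_e^*|\,v_e .$$

*Proof.* Let $y^*$ be a certificate for $x^*$ in (P), and put
$$\Pi_e=(x_e-x_e^*)(y_e-y_e^*).$$
The vector $x-x^*$ lies in the kernel of $A$, and $y-y^*$ lies in its row space. Hence $\sum_e\Pi_e=0$. We bound each term from below, writing $I_e=[a,b)$.

Suppose first that $x_e^*\notin I_e$.

- If $x_e^*<a$, then $y_e^*\le c_e(x_e^*+1)\le c_e(a)\le y_e-v_e$.
- If $x_e^*\ge b$, then $y_e^*\ge c_e(x_e^*)\ge c_e(b)\ge y_e+v_e$.

In both cases $\Pi_e\ge\operatorname{dist}(x_e^*,I_e)\,v_e$.

Now suppose that $x_e^*\in I_e$.

- If $x_e^*>x_e$, then $a<x_e+1<b$. By (3), $y_e\le\frac12(c_e(a)+c_e(b))$, so $v_e=y_e-c_e(a)$. Therefore $y_e^*\ge c_e(x_e^*)\ge c_e(a)=y_e-v_e$.
- If $x_e^*<x_e$, then $a<x_e<b$. By (3), $y_e\ge\frac12(c_e(a)+c_e(b))$, so $v_e=c_e(b)-y_e$. Therefore $y_e^*\le c_e(x_e^*+1)\le c_e(b)=y_e+v_e$.

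In both cases, and trivially when $x_e=x_e^*$, we get $\Pi_e\ge-|x_e-x_e^*|\,v_e$. Summing over $e$ proves the lemma. ∎

*Proof of Theorem 5.1.* Consider any finite number of rounds. Singletons receive no credit and are never split, so we ignore them. Put $\xi_e=|x_e^*|/Z_e$. Call a cell $I$ of variable $e$ **far** if $\operatorname{dist}(x_e^*,I)\ge\omega(I)/2$, and **near** otherwise.

*Near cells.* Distinct bounded cells of the same weight $\omega$ are disjoint. Fewer than $\omega$ integers lie at distance less than $\omega/2$ from $x_e^*$. Hence at most two bounded cells of each weight are near.

There are $\log_2Z_e$ weights from $2$ to $Z_e$. A bounded cell of weight $2^hZ_e$ with $h\ge1$ consists of integers of absolute value greater than $2^hZ_e$. It can be near only if $2^{h-1}<\xi_e$, which holds for at most $\xi_e$ values of $h\ge1$.

A tail of weight $2^hZ_e$ with $h\ge0$ can be near only if it lies on the same side of $0$ as $x_e^*$ and $2^h<2\xi_e$. There are at most $2\xi_e$ such tails.

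Thus variable $e$ has at most $2\log_2Z_e+4\xi_e$ near cells during the whole run.

*Far cells.* For a cell $I$ of variable $e$ that contains $x_e^*$, define
$$\lambda(I)=\begin{cases}1&\text{if $I$ is bounded},\\ |x_e^*|/\omega(I)&\text{if $I$ is a tail.}\end{cases}$$
Whenever such a cell is $I_e$, we have $|x_e-x_e^*|\le\lambda(I)\,\omega(I)$. For a tail, this is because the model permits only the point of the tail closest to $0$. Lemma 5.3 therefore gives
$$\sum_{e:\ I_e\text{ far}}g_e\ \le\ 2\sum_{e:\ x_e^*\in I_e}\lambda(I_e)\,g_e .$$

Divide by $g$ and sum over the rounds that reach Step 4. Since every credit is below $2$, the total credit of all far cells is at most
$$4\sum_e\ \sum_{I\ni x_e^*}\lambda(I).$$

For a fixed $e$, at most one bounded cell of each weight contains $x_e^*$. By the count of weights above, these cells contribute at most $\log_2Z_e+\xi_e$ to the inner sum. The tails contribute at most $\sum_{h\ge0}2^{-h}\xi_e=2\xi_e$.

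A cell is split only when its credit reaches $1$. So at most $\sum_e(4\log_2Z_e+12\xi_e)$ far cells are split.

Adding the near cells and the $4n$ initial evaluations gives the stated bound. In particular LRA terminates, and its output is optimal by Claim 5.2. ∎

**Corollary 5.4.** If (P) has an optimum of $\ell_1$-norm $r$, then an optimum can be found deterministically, without knowing $r$, using $O(n\log(2+r/n))$ evaluations and rounds.

*Proof.* For $h=0,1,2,\dots$, run LRA with all $Z_e=2^{2^h}$. Abandon the run if it tries to make more than $n(20+6\cdot2^h)$ evaluations. By Theorem 5.1, a run with $2^{2^h}\ge r/n$ is not abandoned. The budgets up to the first such $h$ sum to $O(n\log(2+r/n))$. ∎

*Proof of Theorem 1.1, part 1.* By (1) and Corollary 5.4, there are $Q=O(mk\log(2+\rho/(mk)))$ evaluations and rounds. Each model is a linear min-cost circulation problem with $m+k+2$ nodes and $O(Q)$ arcs. A strongly polynomial algorithm [16] finds an integral optimum, and a shortest-path computation in its residual graph gives the certificate. ∎

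## VI. A Matching Lower Bound

*Proof of Theorem 1.1, part 2.* Divide the storage so that every $s^j\ge\lfloor s/k\rfloor$. Set $B_i=1$, $R_i^{loc}=2$, $R_i^{glo}=0$, $\zeta_i^j(t)=t$ and $\zeta_i=\zeta^j=0$.

Let each demand be a constant $d_i^j$. The marginal cost of $\gamma_i^j$ at $t\ge1$ is $-1$ if $t\le d_i^j$, and $+1$ otherwise. The other functions do not depend on $d$. If $L=d$ is feasible, it is the unique optimum.

We choose $d$ at random and bound the average number of evaluations of a deterministic algorithm that is always correct. The bound for zero-error randomized algorithms follows by averaging. Let $N=\lfloor s/(mk)\rfloor$.

If $N\ge1$, choose the $d_i^j$ independently and uniformly from $\{0,\dots,N\}$. All these choices are feasible. Each evaluation has at most two possible answers, and the algorithm must distinguish $(N+1)^{mk}$ equally likely instances. It therefore makes at least $mk\log_2(N+1)$ evaluations on average.

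If $N=0$, then $m\ge2$. In each area, independently choose one uniformly random type with demand $1$, and give the other types demand $0$. In every area the algorithm must find this type or exclude the other $m-1$. This takes at least $(m-1)/2$ evaluations per area on average, for a total of $\Omega(mk)$. ∎

## VII. The Price Sweep Algorithm (PSA)

We now turn to running time. Transpose the matrix of Section IV if necessary, so that it has $M$ rows and $q$ columns with $M\ge q\ge2$. Let $r=\|x^*\|_1\le4\rho$. Part 3 of Theorem 1.1 follows from the next theorem.

**Theorem 7.1.** PSA finds an optimum in $O(Mq^3\log(q+r/M))$ time.

We use two known selection results.

- **(S1)** The $K$-th smallest item of $M$ sorted lists with random access can be found in $O(M\log(2+K/M))$ time [2], [3, Section 4].
- **(S2)** The $T$ smallest items of a heap-ordered tree of bounded degree can be found in $O(T)$ time, reading each item only after its parent [17], [3, Theorem 3.4].

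### A. Scales and states

At **scale** $\Delta$, a power of two, all entries of $x$ are multiples of $\Delta$. The **up-step** of entry $ij$ from $u$ to $u+\Delta$ costs $c_{ij}(u+1)$. The reverse **down-step** costs $-c_{ij}(u+1)$. A step that leaves the domain costs $+\infty$ instead.

Three properties follow from convexity and the definition:

- Successive steps in one direction have nondecreasing costs.
- The two steps leaving a point have nonnegative total cost.
- A finite step has the same cost as one of the unit steps composing it. If $\Delta\ge2$, it also has the same cost as one of its two half-steps.

An **exchange** $(j,j')$ in row $i$ is a down-step in column $j$ together with an up-step in column $j'\ne j$. Denote its cost by $w_i(j,j')$.

Given column prices $p$, the **priced cost** of a step in column $j$ is its cost plus $p_j$ for an up-step, and its cost minus $p_j$ for a down-step. A row is **stable** if
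$$w_i(j,j')\ge p_j-p_{j'}\quad\text{for all }j\ne j'.$$
A **state** is a pair $(x,p)$ in which all entries lie in their domains and every row is stable and sums to zero.

The **excess** of column $j$ is the integer $\eta_j=\sum_ix_{ij}/\Delta$. Define
$$\Psi=\sum_{j<j'}|\eta_j-\eta_{j'}|,\qquad \sigma=\max_j\eta_j-\min_j\eta_j .$$
The excesses sum to zero, so
$$q\|\eta\|_1/2\ \le\ \Psi\ \le\ q^2\sigma/2.\tag{4}$$

At scale $1$, stability of row $i$ is equivalent to the existence of a number $\mu_i$ with
$$c_{ij}(x_{ij})\le\mu_i-p_j\le c_{ij}(x_{ij}+1)\quad\text{for all }j.\tag{5}$$
By Lemma 4.1, a state at scale $1$ with $\eta=0$ is optimal.

**Lemma 7.2.** In $O(Mq^2\log(2+r/M))$ time we can find a state with $\Psi\le4Mq^2$, at a scale satisfying $\log\Delta=O(\log(q+r/M))$. A state with $\Psi\le Mq^2$ at scale $\Delta\ge2$ can be converted in $O(Mq^2)$ time into a state with $\Psi\le4Mq^2$ at scale $\Delta/2$.

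### B. Pushes and sweeps

For a nonempty proper set $S$ of columns, put
$$\operatorname{gap}(S)=\min_{j\in S}\eta_j-\max_{j\notin S}\eta_j.$$
If $T=\lfloor\operatorname{gap}(S)/2\rfloor\ge1$, a **push** from $S$ does the following.

1. In each row, order the successive down-steps in $S$ by priced cost, $\alpha_1\le\alpha_2\le\cdots$. Order the successive up-steps outside $S$ likewise, $\beta_1\le\beta_2\le\cdots$. The row's $t$-th exchange has **key** $\alpha_t+\beta_t$.
2. Select the $T$ smallest keys over all rows, taking a prefix in each row. Let $\delta$ be the largest selected key.
3. Perform the selected exchanges and raise the prices in $S$ by $\delta$.

**Lemma 7.3.** In a push, $\delta$ is finite and the result is a state. Each exchange lowers $\Psi$ by at least $2$.

A **sweep** first sorts the columns by decreasing excess. Let $S_l$ consist of the first $l$ columns in this order. For $l=1,\dots,q-1$, the sweep pushes from $S_l$ if its current gap is at least $2$.

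**Lemma 7.4.** A sweep with $W$ exchanges takes $O(Mq+qW)$ time. If it starts with $\sigma\ge2q$, it multiplies $\Psi$ by at most $1-1/(2q^2)$.

At the last scale, most rows can be set aside as $\Psi$ falls. This gives the following bound.

**Lemma 7.5.** From a state at scale $1$ with $\Psi\le4Mq^2$, an optimum can be found in $O(Mq^3\log q)$ time.

*Proof of Theorem 7.1.* PSA starts with the state of Lemma 7.2. At each scale $\Delta\ge2$, it sweeps until $\Psi\le Mq^2$ and then halves the scale. At scale $1$ it applies Lemma 7.5.

While $\Psi>Mq^2$, (4) gives $\sigma>2M\ge2q$. By Lemmas 7.3 and 7.4, a scale therefore needs $O(q^2)$ sweeps and $O(Mq^2)$ exchanges. These take $O(Mq^3)$ time. There are $O(\log(q+r/M))$ scales. ∎

## VIII. Concluding Remarks

For $s\ge k$, the worst-case number of marginal-cost evaluations needed for convex resource placement is $\Theta(mk\log(2+s/(mk)))$. The upper bound does not use the bipartite structure of the problem, and applies to every totally unimodular program with a known feasible point.

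LRA solves a linear flow problem in every round, while PSA is faster but makes more evaluations. We leave open whether total time $O(mk\log(2+s/(mk)))$ is attainable for all $m$ and $k$.

## Appendix: Proofs of the Remaining Lemmas

*Proof of Lemma 4.1.* If (2) holds, then $f_e(x'_e)-f_e(x_e)\ge y_e(x'_e-x_e)$ for every feasible $x'$. The right-hand sides sum to zero, so $x$ is optimal.

Conversely, let $x$ be optimal. Consider the linear program
$$\min\sum_e\big(c_e(x_e+1)z_e^+-c_e(x_e)z_e^-\big)\quad\text{subject to}\quad A(z^+-z^-)=0,\quad 0\le z^\pm\le1,$$
with variables of infinite cost omitted. By total unimodularity it has an integral optimum. At integral points, its objective is at least the change in cost from $x$ to $x+z^+-z^-$. Its value is therefore zero. By homogeneity the value remains zero when the upper bounds are dropped, and linear programming duality gives $y$. ∎

*Proof of Lemma 7.2.*

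**Stabilizing a row.** Fix the prices. List the successive down-steps of all entries of the row by priced cost, $\alpha_1\le\alpha_2\le\cdots$, and list the up-steps likewise as $\beta_1\le\beta_2\le\cdots$. Perform the $t$-th pair for as long as $\alpha_t+\beta_t<0$. Each pair takes $O(q)$ time.

Any performed down-step and any performed up-step have negative total priced cost. So no entry moves in both directions.

Suppose the process stops after $t$ pairs. If $t=0$, the row was already stable. Otherwise, every available down-step costs at least $\min(\alpha_{t+1},-\beta_t)$, and every available up-step costs at least $\min(\beta_{t+1},-\alpha_t)$. All four possible sums are nonnegative, so the row is stable.

The pigeonhole principle gives the following fact.

(∗) If more than $(l-1)q$ pairs are performed, then for some $j\ne j'$ the $l$-th down-step in column $j$ and the $l$-th up-step in column $j'$ have negative total priced cost.

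**Halving the scale.** Keep the prices and stabilize every row at scale $\Delta/2$. Suppose a row performs more than $q$ pairs. Then (∗) gives two second half-steps with negative total priced cost. The corresponding full steps cost no more, which contradicts stability at scale $\Delta$.

Thus there are at most $Mq$ exchanges. Halving the scale doubles $\Psi$, and each exchange adds at most $2q$. Hence $\Psi\le4Mq^2$.

**The first state.** For each ordered pair $j\ne j'$ and each row $i$, consider the sorted list
$$\kappa_i^{jj'}(t)=c_{ij'}(t)-c_{ij}(1-t),\qquad t\ge1.$$
Given a guess $\hat r$, let $d(j,j')$ be the $(\hat r+1)$-th smallest item of these $M$ lists. Find these numbers by (S1). Then use Bellman–Ford to solve
$$p_j-p_{j'}\le d(j,j')\qquad(j\ne j').\tag{6}$$

This system is feasible if $\hat r\ge r$. Indeed, write a certificate for $x^*$ as $y_{ij}^*=\mu_i^*-p_j^*$. If $t>\max_l|x_{il}^*|$, then $\kappa_i^{jj'}(t)\ge p_j^*-p_{j'}^*$. So at most $r$ items are smaller than $p_j^*-p_{j'}^*$, and $p^*$ satisfies (6).

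Try $\hat r=M2^{2^h}$ for $h=0,1,\dots$ until (6) has a solution $p$. This takes $O(Mq^2\log(2+r/M))$ time, and ends with $\log(\hat r/M)=O(\log(2+r/M))$.

Let $\Delta$ be the least power of two that is at least $q^2\hat r/M$. Stabilize every row at scale $\Delta$, starting from $x=0$. If row $i$ performs more than $(l-1)q$ pairs, then (∗) gives a pair $j\ne j'$ with
$$\kappa_i^{jj'}\big((l-1)\Delta+1\big)<p_j-p_{j'}\le d(j,j').$$
For each pair, at most $\hat r$ items are smaller than $d(j,j')$. Hence every row stops. Moreover, if row $i$ performs $E_i$ pairs, then
$$\sum_i\big(\lceil E_i/q\rceil-1\big)\Delta\le q^2\hat r.$$
It follows that $\sum_iE_i\le2Mq$. These exchanges take $O(Mq^2)$ time and leave $\Psi\le4Mq^2$. ∎

*Proof of Lemma 7.3.*

**Decrease of $\Psi$.** Before the $t$-th of the $T$ exchanges, the gap has fallen by at most $2(t-1)$, so it is still at least $2$. An exchange $(j,j')$ therefore lowers $|\eta_j-\eta_{j'}|$ by $2$. By convexity, it does not increase $|\eta_j-\eta_l|+|\eta_{j'}-\eta_l|$ for any other column $l$.

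**Finiteness.** We use the following observation.

(∗∗) If $\sum_{j\in S}\eta_j>0$, then some row has a finite-cost exchange from $S$ to its complement.

Indeed, some row has a positive sum on $S$. It then has a positive entry in $S$ and a negative entry outside $S$, and steps toward $0$ have finite cost.

The mean excess in $S$ exceeds the mean excess outside $S$ by at least $\operatorname{gap}(S)$. Since the excesses sum to zero, $\sum_{j\in S}\eta_j\ge\operatorname{gap}(S)/2\ge T$. If fewer than $T$ keys were finite, performing all of them would leave positive excess in $S$ and no finite exchange out of $S$. This contradicts (∗∗).

**Stability.** All keys are nonnegative, so $\delta\ge0$. Consider a row that performs $t$ exchanges. Afterwards, an exchange from $S$ to its complement has priced cost at least $\alpha_{t+1}+\beta_{t+1}-\delta\ge0$. If $t=0$, no other exchange has become cheaper.

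Let $t\ge1$, and measure costs at the old prices. An available up-step in $S$ either reverses a performed step or was available before. In the second case it costs at least $-\alpha_1$, by the earlier stability and convexity. In both cases it costs at least $-\alpha_t$. Likewise, an available down-step outside $S$ costs at least $-\beta_t$.

At the new prices, an exchange therefore costs at least:

- $\alpha_{t+1}-\alpha_t$ within $S$;
- $\beta_{t+1}-\beta_t$ outside $S$;
- $\delta-\alpha_t-\beta_t$ from the complement into $S$.

All three are nonnegative. ∎

*Proof of Lemma 7.4.*

**Progress.** View the excesses as points on the integer line. Let $J_l$ be the interval between the $l$-th and $(l+1)$-th largest at the start of the sweep. The lengths $|J_l|$ sum to $\sigma$.

Each exchange moves two points by one unit. Let $u_l$ be the number of unit moves made inside $J_l$ during the sweep, so that $\sum_lu_l\le2W$.

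When $S_l$ is considered, either $u_l\ge|J_l|$ or its gap is at least $|J_l|-u_l$. In both cases, the number $T_l\ge0$ of exchanges made for $S_l$ satisfies $2T_l+1\ge|J_l|-u_l$. Summing over $l$ gives $4W\ge\sigma-q$.

If $\sigma\ge2q$, then $W\ge\sigma/8\ge\Psi/(4q^2)$ by (4). By Lemma 7.3, $\Psi$ falls by at least $2W$.

**Time.** For each row, store the suffix minima of its priced up-step costs in the sorted column order. Prices outside $S_l$ have not changed earlier in the sweep, so the relevant minima remain valid. Also maintain the row's least priced down-step cost in $S_l$. It is updated in constant time when a column joins the set or the prices in the set rise. Recompute these data in $O(q)$ time whenever the row changes.

All first keys of a push are then available in $O(M)$ time. Arrange them in a binary heap, and hang each row's later keys below its first key as a path. By (S2), selection reads $O(T)$ keys, each after its predecessor. Each key is generated in $O(q)$ time.

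A push thus takes $O(M+qT)$ time. Sorting and computing the gaps take $O(q^2)=O(Mq)$ time per sweep. ∎

*Proof of Lemma 7.5.* We work with a set of **active** rows, initially all rows. Inactive rows keep their entries and still count toward the excesses. We maintain the following invariant.

(I) For every inactive row $i$ and every pair $j\ne j'$, more than $\Psi$ active rows $i'$ satisfy $w_{i'}(j,j')\le w_i(j,j')$.

To **prune**, mark for each pair the $\Psi+1$ active rows with the cheapest exchange, or all active rows if there are fewer. Make the unmarked rows inactive. This preserves (I) and takes $O(q^2)$ time per active row. It leaves at most
$$\bar M=\min\{M,\ q^2(\Psi+1)\}$$
active rows. Note that $\bar M\ge q$.

Each exchange in a push changes one row and lowers $\Psi$, so it also preserves (I). By (I), stability of the active rows implies stability of all rows, and the row in (∗∗) can be taken to be active. Lemmas 7.3 and 7.4 therefore apply to pushes restricted to active rows, with $\bar M$ in place of $M$.

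**Epochs.** While $\sigma\ge2q$, prune and then sweep until $\Psi$ has halved or $\sigma<2q$. The sweeps of an epoch, together with the next pruning, take $O(\bar Mq^3+q\Psi)$ time. Here $\bar M$ and $\Psi$ are taken at the start of the epoch. The first pruning takes $O(Mq^2)$ time.

Initially $\Psi\le4Mq^2$, so only $O(\log q)$ epochs have $\bar M=M$. The bounds for the later epochs decrease geometrically. The total time is $O(Mq^3\log q)$.

**The remaining excess.** Now $\sigma<2q$, so $\Psi\le q^3$ by (4). Fix this value of $\Psi$ and prune once more, leaving $O(\min\{M,q^5\})$ active rows.

Form the residual graph on the columns and the active rows. A finite down-step is an arc from its column to its row, and a finite up-step is an arc from its row to its column. By (5), we have node potentials under which all reduced costs are nonnegative.

Apply the successive shortest path algorithm [6, Chs. 9 and 14], sending one unit at a time from a column with positive excess to one with negative excess. By (4), it needs $\|\eta\|_1/2\le\Psi/q\le q^2$ augmentations. Each path is simple and changes fewer than $q$ rows, so at most $\Psi$ rows change in total. By (I), every exchange of an inactive row is therefore always matched by an exchange in an unchanged active row, between the same columns and of no greater cost.

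An augmenting path always exists. Otherwise, let $S$ be the set of columns reachable from those with positive excess. Its total excess is positive. By (∗∗) and the preceding paragraph, an active row has a finite exchange leaving $S$, a contradiction.

At the end $\eta=0$. The final potentials make all active rows stable, and hence all rows stable. The result is optimal.

The graph has $O(Mq)$ arcs and $O(\min\{M,q^5\})$ nodes. Dijkstra's algorithm with Fibonacci heaps therefore takes $O(Mq+M\log q)=O(Mq)$ time per augmentation, and this last stage takes $O(Mq^3)$ time. ∎
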